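# Lower bounds on simplex pivots in warm-started bound tightening for two PDE model problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bound tightening for a locally averaged McCormick relaxation solves several linear programs for each of $N$ grid cells. Pokotylo and Manns accelerate it by freezing the bounds during a sweep and warm-starting the simplex method along a snake through the grid. We bound what any cell order and any pivot rule can achieve in such sweeps.

For their Helmholtz problem on a square, with small fixed wave number and contrast, oblique incidence and a sufficiently large design region, every exact sweep needs $\Omega(N^{3/2})$ pivots. In the first sweep, the snake with Dantzig's rule attains this bound, and a small relative accuracy $\varepsilon$ costs $\Theta(N\min\{N^{1/2},\varepsilon^{-1/2}\})$ pivots. If instead the wave number $k$ is a small multiple of $N^{1/2}$ and the contrast is a small multiple of $k^{-3/2}$, the first exact sweep needs $\Omega(N^2)$ pivots. For a Poisson instance in dimension $n\in\{2,3\}$ with large uniform bounds, no pivot is needed after two initial solves, but tightening a single bound forces $\Omega(N^{2-1/n})$ pivots.

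## 1 Introduction

The number of simplex pivots that one linear program (LP) can require has been studied since Klee and Minty [5]; see [2] for recent results. Less is known about the long sequences of related LPs in global optimization. They occur in optimization-based bound tightening (OBBT), where the factors of bilinear terms are minimized and maximized over a McCormick relaxation [7].

Leyffer and Manns [6] adapted OBBT to PDE constraints by averaging the bilinear term over $N$ grid cells; see also [4]. Pokotylo and Manns [9] treat multi-dimensional domains and identify OBBT as the dominant cost. Their fastest configuration keeps the constraints fixed during a sweep, starts each LP from the previous optimal basis, and visits the cells in a row-wise snake. It is motivated by the expectation that neighboring cells have similar optimal states. We ask how much a better order or pivot rule could gain.

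Only the state equation enters these LPs. We take instances of both model problems of [9], with $\Omega=(-\frac12,\frac12)^n$ and controls $-1\le w\le1$. The first one is
$$
-\Delta u+wu=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{E}
$$
with $n\in\{2,3\}$. The second one, for $n=2$, is
$$
-\Delta u-k^2(1+qw)u=k^2qwu_0\ \text{ in }\Omega,\qquad \partial_nu=\mathrm iku\ \text{ on }\partial\Omega. \tag{H}
$$
Here $u_0(x)=e^{\mathrm ikd\cdot x}$ with $|d|=1$, and $q=\tilde q1_D$ for a contrast $\tilde q>0$ and a concentric axis-parallel square $D\Subset\Omega$.

Our main result concerns (H) with $D$ sufficiently large, $d$ not parallel to an axis, and $k,\tilde q$ small but independent of the grid. Starting from uniform bounds, every exact sweep needs $\Omega(N^{3/2})$ pivots (Theorems 4.8 and 4.10). In the first sweep, the snake with Dantzig's rule is optimal up to a constant factor. For that sweep we also determine the cost of solving the LPs approximately (Theorems 4.8 and 5.1).

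Two further results show how much the benefit of warm starts depends on the instance. For large $k$, which lies outside the small wave number condition of [9], we prove a bound $\Omega(k^2N)$ for the first exact sweep. It requires sufficiently many cells per wavelength and a contrast below a small multiple of $k^{-3/2}$, and it reaches $\Omega(N^2)$ (Theorem 6.1). For (E) with large uniform bounds, the maximum principle makes two bases sufficient for a whole sweep. Bisecting the state interval of the central cell, as in a branching step, raises the cost to $\Omega(N^{2-1/n})$ (Theorem 4.1).

The closest earlier work besides [9] is that of Gleixner, Berthold, Müller and Weltge [3], who propose ordering heuristics to exploit simplex warm starts in OBBT. Both papers assess their orderings experimentally, and we know of no earlier bounds of the above kind for PDE relaxations. Our packing argument is the one familiar from spanning paths with low crossing number [1]. Our upper bound resembles Ye's analysis of Dantzig's rule [12] in showing that a large improvement is not undone later. The use of Fourier restriction to limit the number of peaks of a wave follows Sogge [10].

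Throughout, the linear PDE is solved exactly, and the control and averaging grids coincide. We do not cover non-pivoting methods or the variant in [9] that updates the bounds after every LP.

Section 2 fixes notation, and Section 3 reduces pivot counts to a separation property of bases. Section 4 verifies this property. Section 5 proves the upper bound, and Section 6 treats large wave numbers.

## 2 Notation and Constants

**Grid.** For (E), put $D=\Omega$. We divide $D$ into $N$ cubes $Q_j$ of side $h$ with centers $x_j$. No cells are needed outside $D$, where the bilinear term vanishes. A *line* is a maximal sequence of cells in one coordinate direction. We identify vectors with piecewise constant functions, write $P_h$ for cellwise averaging, and set $\chi_s=h^{-n}1_{Q_s}$. Norms are taken over $D$ unless stated otherwise.

**Operators.** The operator $S$ solves $-\Delta u=g$ for (E) and $-\Delta u-k^2u=g$ for (H), with the respective boundary condition. Its kernel satisfies $G(x,y)=G(y,x)$. We put $\eta=k^2\tilde q$ for (H) and $\eta=1$ for (E).

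**Constants.** The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $h$, the cell order, the pivot rule or the index of the sweep.

## 3 Warm-started sweeps

**Relaxation.** The variables are $w\in\mathbb R^N$ and a vector $z$ that is real for (E) and complex for (H). They determine $v=P_hu$ through
$$
u=S(1-z)\ \text{ for (E)},\qquad u=\eta S(z+wu_0)\ \text{ for (H)}. \tag{1}
$$
The state bounds of cell $j$ form an interval or an axis-parallel rectangle $B_j$. The constraints of [9] can be written as
$$
v_j+z_j\in(1+w_j)B_j,\qquad v_j-z_j\in(1-w_j)B_j,\qquad |w_j|\le1,\qquad v_j\in B_j. \tag{2}
$$
Each inclusion gives one linear inequality per side of $B_j$. Those from the first inclusion, together with $1+w_j\ge0$, are the *plus inequalities*. Those from the second, together with $1-w_j\ge0$, are the *minus inequalities*.

*Uniform bounds* means $B_j=[-M,M]$ for (E) and $B_j=[-M,M]+\mathrm i[-M,M]$ for (H). The first two inclusions then read
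$$
-M+|Mw_j+v_j|\le z_j\le M-|Mw_j-v_j|. \tag{3}
$$
For (H), this holds once with the real and once with the imaginary parts of $v_j,z_j$.

**Sweeps and pivots.** A sweep maximizes $\Re(\gamma v_s)$ subject to (1) and (2) for all cells $s$. Here $\gamma\in\{\pm1\}$ for (E) and $\gamma\in\{\pm1,\pm\mathrm i\}$ for (H). The optimal values define the bounds of the next sweep.

A *basis* is a set of $2N$, respectively $3N$, inequalities with independent linear parts. It is *feasible* if the point at which they are active is feasible, and *optimal* if also its multipliers are nonnegative. For $\varepsilon>0$, a feasible basis is *$\varepsilon$-optimal* if its relative objective error is at most $\varepsilon$. For $\varepsilon=0$, the term means optimal.

A *pivot* exchanges one inequality. Passing from $\mathcal B$ to $\mathcal B'$ thus takes at least $\operatorname{dist}(\mathcal B,\mathcal B')=\#(\mathcal B\setminus\mathcal B')$ pivots.

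An *$\varepsilon$-sweep* consists of at most four pivot sequences that together meet an $\varepsilon$-optimal basis of every LP. It is *exact* if $\varepsilon=0$. The starting bases are free, and intermediate bases need not be feasible. This covers the primal and dual simplex methods with any pivot rule and any order of the LPs.

**Multipliers.** Write the inequalities as $r\ge0$. If $\beta$ is the optimal value, LP duality gives $\lambda_r\ge0$ with
$$
\beta-\Re(\gamma v_s)=\eta h^n\sum_r\lambda_r\,r\qquad\text{for all }(w,z). \tag{4}
$$
Define $p_j,\mu_j,a_j$ by collecting the terms of one cell:
$$
-\sum_{r\text{ in cell }j}\lambda_r\,r=\Re(p_jz_j-\mu_jv_j)+a_jw_j+\text{const}. \tag{5}
$$
Comparing coefficients and using the symmetry of $G$ shows that $p_j=(P_hp)_j$, where the *adjoint* $p$ satisfies
$$
\begin{aligned}
p&=-S(\gamma\chi_s+\mu), & a&=0 &&\text{for (E)},\\
p&=S(\gamma\chi_s+\eta\mu), & a&=\Re P_h(pu_0) &&\text{for (H)}.
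\end{aligned}\tag{6}
$$
These identities also hold for the signed multipliers of any basis, with $\beta$ replaced by its objective value.

By complementary slackness, at an optimal point each pair $(w_j,z_j)$ maximizes $\Re(p_jz_j)+a_jw_j$ subject to (2) with $v_j$ held fixed. We call this the *cell problem*, and we put
$$
\phi_j(b)=a_j+\Re(p_jb),\qquad b\in B_j .
$$

**Lemma 3.1.** *Let $(w,z)$ be feasible with $v_j\in\operatorname{int}B_j$.*

1. *If $w_j=1$, the active inequalities of the cell are the minus inequalities. If $w_j=-1$, they are the plus inequalities. If $|w_j|<1$, each side has at most one active inequality, and those of opposite sides are of different kinds and have the same coefficient of $z_j$.*
2. *For (H), four independent inequalities can be active only if $v_j$ lies on a diagonal of $B_j$. Three independent active inequalities determine $(w_j,z_j)$ as an affine function of $v_j$. If they are of one kind, this function is $\pm(1,v_j)$. Otherwise $|w_j|<1$, and the two components have Lipschitz constants at most $2/l$ and $1+2\max_{b\in B_j}|b|/l$, where $l$ is the shorter side length.*
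3. *If $(w,z)$ is optimal, then $|\mu_j|\le|p_j|$, and $\mu_j=w_jp_j$ if $|w_j|=1$.*
4. *If $(w,z)$ is optimal, then $\phi_j>0$ on $B_j$ implies $w_j=1$, and $w_j=1$ implies $\phi_j\ge0$ on $B_j$. The same holds for $-\phi_j$ and $w_j=-1$.*

*Proof.* If $w_j=1$, then $z_j=v_j$, and $v_j+z_j$ is interior to $2B_j$. The case $w_j=-1$ is symmetric. If $|w_j|<1$, then $v_j$ is a strict convex combination of
$$
b^\pm=(v_j\pm z_j)/(1\pm w_j)\in B_j .
$$
A plus or minus inequality is active exactly when its side contains $b^+$ or $b^-$, respectively. No side contains both points, and neither point lies on opposite sides. This proves 1.

The inequalities of one kind are linear in $(1\pm w_j,v_j\pm z_j)$ and have rank three. If $|w_j|<1$, four active inequalities make $b^\pm$ opposite corners. Three active inequalities of mixed kinds include a pair such as
$$
\Re(v_j+z_j)=(1+w_j)\beta_1,\qquad \Re(v_j-z_j)=(1-w_j)\beta_2,\qquad |\beta_1-\beta_2|\ge l.
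$$
Their sum determines $w_j$, and substitution determines $z_j$. This proves 2.

The coefficients of $v_j$ and $z_j$ agree in a plus inequality and are opposite in a minus inequality. If $|w_j|<1$, the coefficients of $z_j$ do not cancel in (5), by 1. This proves 3.

Finally, write a point of the cell problem as $(\omega,v_j-(1-\omega)b)$ with $b\in B_j$. Its objective value is $\phi_j(v_j)-(1-\omega)\phi_j(b)$. Every $b\in B_j$ is feasible for $\omega$ close to $1$. This and the symmetric argument prove 4. ∎

**Assumption.** The following property will be verified for both model problems.

**Assumption 3.2 (Separation).** There are a cube $X\subset D$ and constants $c>0$, $K\ge1$ such that
$$
\operatorname{dist}(\mathcal B,\mathcal B')\ge cN\delta,\qquad\delta:=|x_s-x_{s'}|, \tag{7}
$$
whenever $x_s,x_{s'}\in X$, $\delta\ge K(h+\sqrt\varepsilon)$, and $\mathcal B,\mathcal B'$ are $\varepsilon$-optimal for maximizing $\Re v_s$ and $\Re v_{s'}$.

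**Lemma 3.3.** *Under Assumption 3.2 and for small $h+\sqrt\varepsilon$, every $\varepsilon$-sweep has at least $cN(h+\sqrt\varepsilon)^{1-n}$ pivots.*

*Proof.* Choose $J\ge c(h+\sqrt\varepsilon)^{-n}$ centers in $X$ with mutual distances at least $K(h+\sqrt\varepsilon)$. For each, mark one $\varepsilon$-optimal basis in the sweep. The four sequences contain at least $J-4$ pairs of consecutive marks, and (7) applies to each pair. ∎

We will obtain (7) by counting sign changes.

**Lemma 3.4.** *Along consecutive cells of a line, let $\sigma$ take values below $-\lambda$ and above $\lambda>0$, with increments of modulus at most $Ch$. Suppose that $\sigma-\sigma'\ge\lambda$ on all these cells, or $\sigma-\sigma'\le-\lambda$ on all of them. Then $\sigma_j\sigma_j'<0$ for at least $\lambda/(Ch)-1$ cells.*

*Proof.* At least that many cells have $\sigma_j\in(0,\lambda)$, and at least that many have $\sigma_j\in(-\lambda,0)$. ∎

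## 4 Separation of optimal bases for the model problems

### 4.1 The Poisson problem

The maximum principle gives $\|Sg\|_\infty\le\frac18\|g\|_\infty$ and $T:=(S1)(0)\in[\frac1{24},\frac18]$. All states of (E) and of its locally averaged version therefore have modulus at most $1/7$. Let $o$ be a cell whose closure contains the origin.

**Theorem 4.1.** *Consider (E) with $n\in\{2,3\}$ and $M\ge30$.*

1. *With uniform bounds, one basis is optimal for all upper bounds and another for all lower bounds.*
2. *Replace only $B_o$ by $[-M,U]$, with $U\in[0,1]$ fixed. For small $h$, every exact sweep with these bounds has at least $cN^{2-1/n}$ pivots.*

The choice $U=1$ is a valid state bound, and $U=0$ results from bisection.

*Proof.* In both cases $|z_j|\le M$, so $|v_j|\le(1+M)/8<M$.

With uniform bounds, the two lower inequalities in (3) for all cells determine the feasible point $z=-M$, $w=-v/M$. Their slacks add up to $2(z_j+M)$. Since $G>0$, this basis is optimal for maximizing every $v_s$. The upper inequalities serve for minimization. This proves 1.

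**The adjoint.** For 2, consider an optimal basis for maximizing $v_s$ and a cell $j\ne o$. Recall that $a_j=0$. If $|w_j|=1$, the coefficients of $w_j$ in the active inequalities have one sign, so their multipliers vanish. Otherwise only upper or only lower inequalities of (3) are active, and the two multipliers of that pair are equal. In both cases $\mu_j=0$. Thus
$$
\sigma:=-P_hp=P_hS(\chi_s-t\chi_o),\qquad t=-h^n\mu_o .
$$
If $j\neq o$ and $\sigma_j\ne0$, the basis contains a pair of inequalities that forces $z_j=-M\operatorname{sgn}\sigma_j$. Each such cell with $\sigma_j\sigma'_j<0$ therefore contributes to the distance of two optimal bases.

Fix a closed cube $X\subset\Omega\setminus\{0\}$. We claim that (7) holds on $X$ for $Kh\le\delta\le1/K$ and suitable $c,K$. Shrinking $X$ then gives Assumption 3.2, and Lemma 3.3 proves 2.

If the claim fails, there is a sequence of grids and pairs of optimal bases with
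$$
\delta\to0,\qquad\delta/h\to\infty,\qquad\operatorname{dist}(\mathcal B,\mathcal B')/(N\delta)\to0 .
$$
Pass to a subsequence with $x_s\to x$ and $t\to\bar t\in[-\infty,\infty]$. We may also assume that the normalized vectors $(x_s-x_{s'},t-t')$ converge to a unit vector $(\xi,\vartheta)$.

**The limit $\bar t$ is positive and finite.** If $\bar t\le0$, then $z\to-M$ in $L^2$. Hence $v_o\to(1+M)T>1$, which is infeasible. If $\bar t=\infty$, then $z\to M$ and $v_o\to(1-M)T\in\operatorname{int}B_o$. Lemma 3.1(3) then gives $|t|\le(1+|t|)/8$, again a contradiction.

**The nodal set moves.** Put
$$
\bar\sigma=G(x,\cdot)-\bar t\,G(0,\cdot),\qquad \psi=\xi\cdot\nabla_xG(x,\cdot)-\vartheta\, G(0,\cdot).
$$
Suppose that $\psi$ vanishes at all zeros of $\bar\sigma$. Then
$$
\psi-(\vartheta/\bar t)\bar\sigma=\xi\cdot\nabla_xG(x,\cdot)-(\vartheta/\bar t)G(x,\cdot)
$$
is harmonic on the open set $\{\bar\sigma<0\}\cup\{0\}$ and vanishes on its boundary. By the maximum principle and analyticity, it vanishes on $\Omega\setminus\{x\}$. The singularity at $x$ forces $(\xi,\vartheta)=0$, which is impossible.

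Hence $\psi$ has one sign and is bounded away from zero on a small cube around some zero of $\bar\sigma$. The nonconstant harmonic function $\bar\sigma$ takes both signs there. Join a negative point to a positive point by an axis-parallel path whose corners are not zeros. Thickening one of its segments gives a box $Y$ with $\bar\sigma<0$ on one face and $\bar\sigma>0$ on the opposite face.

On $Y$, the functions $\sigma$ converge uniformly to $\bar\sigma$ and have increments $O(h)$. The normalized differences $\sigma-\sigma'$ converge uniformly to $\psi$, so $\sigma-\sigma'$ has one sign and modulus at least $c\delta$. Applying Lemma 3.4 to the $ch^{1-n}$ lines across $Y$ gives $\operatorname{dist}(\mathcal B,\mathcal B')\ge cN\delta$, a contradiction. ∎

### 4.2 The Helmholtz adjoint

Let $\Gamma$ be the Neumann function of the square $\Omega$. Thus $-\Delta\Gamma(x,\cdot)$ is the unit mass at $x$ minus $1$, and $\Gamma(x,\cdot)$ has mean zero and vanishing normal derivative. By reflection, $\Gamma$ is bounded below and smooth on $\overline\Omega\times\overline\Omega$ off the diagonal. Define
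$$
F_0(x,y)=\Gamma(x,y)-\tfrac14(|x|^2+|y|^2)+\tfrac1{16},\qquad F_1(x,y)=F_0(x,y)-\tfrac14\,d\cdot y .
$$
For $x\in\Omega$, both functions are harmonic in $y\ne x$, with singularity $-\frac1{2\pi}\log|x-y|$. Green's identity with $|y|^2$ gives $\int_{\partial\Omega}\Gamma(x,\cdot)=|x|^2-\frac16$. Consequently,
$$
\partial_nF_0=-\tfrac14,\qquad\partial_nF_1=-\tfrac14(1+d\cdot n),\qquad\int_{\partial\Omega}F_0(x,\cdot)=\int_{\partial\Omega}F_1(x,\cdot)=-\tfrac14 . \tag{8}
$$

**Lemma 4.2.** *As $k\to0$, the remainder $R=G-\frac{\mathrm i}{4k}-F_0$ tends to zero in $W^{1,\infty}(D\times D)$.*

*Proof.* Let $\mathfrak a$ be the sesquilinear form defining $S$, and fix $x\in\overline D$. By (8), $R=R(x,\cdot)$ solves
$$
\mathfrak a[R,\psi]=\mathrm ik\Big(\tfrac14\int_\Omega\bar\psi+\int_{\partial\Omega}F_0\bar\psi\Big)+k^2\int_\Omega F_0\bar\psi .
$$
The bracket vanishes for constant $\psi$. With norms in $L^2(\Omega)$ and constants independent of $k$ and $x$, the right-hand side is therefore bounded by $Ck\|\nabla\psi\|+Ck^2\|\psi\|$. For small $k$,
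$$
|\mathfrak a[\psi,\psi]|\ge2^{-1/2}\big(\|\nabla\psi\|^2+k\|\psi\|^2_{L^2(\partial\Omega)}\big)-k^2\|\psi\|^2\ge c\big(\|\nabla\psi\|^2+k\|\psi\|^2\big).
$$
Thus $\|R\|_{H^1(\Omega)}\le Ck^{1/2}$. Since $-\Delta R=k^2R+\mathrm ik/4+k^2F_0$, interior $W^{2,4}$ estimates give $\|R\|_{C^1(\overline D)}\le Ck^{1/2}$. The derivatives in $x$ follow by symmetry. ∎

**Lemma 4.3.** *Let $d$ not be parallel to an axis, and let $F\in\{F_0,F_1\}$.*

1. *For every $x\in\overline\Omega$, the function $F(x,\cdot)$ takes both signs in $\Omega$.*
2. *For distinct $x,y\in\Omega$, we have $|\nabla_yF_0|\ge\frac14$ and $|\nabla_yF_1|\ge\frac14(1-|d|_\infty)$.*
3. *There are zeros $y^1,y^2\in\Omega$ of $F(0,\cdot)$ at which the vectors $\nabla_xF(0,y^1)$ and $\nabla_xF(0,y^2)$ are linearly independent.*

*Proof.* The function $F(x,\cdot)$ is positive near its pole. Its boundary integral is negative by (8), and by Fatou's lemma also for $x\in\partial\Omega$. This proves 1.

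The function $\Phi=\partial_{y_1}F-\mathrm i\partial_{y_2}F$ is meromorphic with one simple pole. By (8), $\nabla_yF$ points strictly inward on every side. It is thus homotopic on $\partial\Omega$ to $-y$ through nonvanishing fields, and $\Phi$ has winding number $-1$. By the argument principle, $\Phi$ has no zeros. The maximum principle for $1/\Phi$ and (8) prove 2.

If 3 fails, then $\psi=\xi\cdot\nabla_xF(0,\cdot)$ vanishes at all interior zeros of $F(0,\cdot)$ for some $\xi\ne0$. Let $V=\{y\in\overline\Omega:F(0,y)<0\}$. Every relative boundary point of $V$ is a limit of interior zeros, because $F$ increases inward at $\partial\Omega$. So $\psi$ vanishes on the relative boundary of $V$. It also extends harmonically across $\partial\Omega$ by even reflection. Hence it either vanishes on $V$ or has a local extremum there. In both cases it is constant on an open set, and so on $\Omega\setminus\{0\}$. This contradicts its singularity. ∎

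By compactness in $x\in\overline\Omega$, every sufficiently large $D$ has the following property.

**(D)** The square $D$ contains the points of Lemma 4.3(3). There is $c_0>0$ such that, for each $x\in\overline D$ and $F\in\{F_0,F_1\}$, it contains two discs of radius $c_0$ at distance at least $c_0$ from $x$, on which $F(x,\cdot)\ge c_0$ and $F(x,\cdot)\le-c_0$, respectively.

We call them the *positive* and the *negative disc*.

**Assumption 4.4.** The direction $d$ is not parallel to an axis, and $D$ satisfies (D). The first sweep has uniform bounds with a fixed $M\ge10$. The wave number $k$ is sufficiently small, $\tilde q$ is sufficiently small depending on $k$, and $h$ is sufficiently small depending on both.

Such instances satisfy the wave number conditions of [9]. Until the end of Section 5, the constants $c,C$ may depend on $d,D,M,k$, but not on $\tilde q$ or $\varepsilon$. Constants $c_0,C_0$ are also independent of $k$. We write $o(1)$ for a quantity that becomes uniformly small when $k,\tilde q,h$ are chosen in this order.

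Lemma 4.2 gives $|G|\le C(1+|\log|x-y||)$ and $|\nabla G|\le C/|x-y|$ on $D\times D$. Hence $S$ is bounded from $L^4$ to $W^{1,\infty}$, from $L^{3/2}$ to $L^\infty$, and from $L^1$ to $W^{1,1}$. Moreover,
$$
\|S\chi_s\|_4\le C,\qquad\|S(\chi_s-\chi_{s'})\|_{3/2}\le C\delta . \tag{9}
$$
Every feasible point has $|z_j|\le\sqrt2M$, and thus $\|u\|_{W^{1,\infty}}\le C\eta$. New bounds are maxima and minima of cell averages of such functions. From the second sweep on, corresponding corners $b_j$ of the boxes therefore satisfy
$$
|b_j|\le C\eta,\qquad|b_j-b_{j'}|\le C\eta|x_j-x_{j'}| . \tag{10}
$$

We abbreviate
$$
\rho_j=\Re p_j,\qquad\iota_j=\Im p_j,\qquad\alpha_j=a_j/M,\qquad\theta_j=\rho_j+\alpha_j-\iota_j .
$$
The *switching functions* are $\rho$, $\theta$ and, from the second sweep on, the four corner functions $j\mapsto\phi_j(b_j)$. Let $g_s(y)$ be the average of $F_0(\cdot,y)$ over $Q_s$.

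**Lemma 4.5.** *Let Assumption 4.4 hold, and let $p=S(\chi_s+\eta\mu)$ with $|\mu|\le CP_h|p|$.*

1. *We have $p=\frac{\mathrm i}{4k}+g_s+e$ with $\|e\|_{W^{1,\infty}}=o(1)$.*
2. *We have $\rho_j+\iota_j-|\alpha_j|\ge2$, and $\rho_j\le1$ implies $\theta_j\le-2$.*
3. *There is a constant $r_*>0$ such that all switching functions are at least $1$ if $|x_j-x_s|\le2r_*$. On the cells with $|x_j-x_s|\ge r_*$, called far cells, $|p|\le C$ and the switching functions have increments $O(h)$.*
4. *For a switching function $\sigma$ and $0\le t<1$, the set $Z=\{j:|\sigma_j|\le t\}$ satisfies*
$$
\#Z\le CN(h+t),\qquad h^2\sum_{j\in Z}(P_h|f|)_j\le C(h+t)\|f\|_{W^{1,1}}\quad\text{for all }f\in W^{1,1}. \tag{11}
$$

*Proof.* By (9), $\|p\|_4\le C+C\eta\|p\|_4$. Thus $\|\eta S\mu\|_{W^{1,\infty}}\le C\eta$, and Lemma 4.2 gives 1.

Since $\Re p\ge-C_0$ and $\Im p=\frac1{4k}+o(1)$, we get $P_h|p|\le2(\rho+\iota)$. Hence $|\alpha|\le(\rho+\iota)/5$, which implies 2 for small $k$.

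Choose $r_*$ so small that $\Re p\ge2/k$ on all cells with $|x_j-x_s|\le2r_*$. On these cells $\theta\ge\frac45\rho-\frac65\iota\ge1$. Also $a\ge\frac34\rho-1$ there, so (10) gives $\phi_j(b_j)\ge1$. The remaining claims of 3 follow from 1 and (10).

Lemma 4.3(2) and the logarithmic singularity give $|\nabla_yF|\ge c_0/|x-y|$ on $D\times D$. On far cells, part 1 yields
$$
\nabla p=\nabla_yF_0+o(1),\qquad\nabla\Re(pu_0)=\nabla_yF_1+o(1)|x_s-y|^{-1},
$$
$$
|\nabla(pu_0)|\le|\nabla p|+k|p|\le(2+o(1))|\nabla_yF_0| .
$$
By (10), the increments of $\Re(p_jb_j)$ are $O(\eta h)$. Put $F=F_0$ for $\sigma\in\{\rho,\theta\}$ and $F=F_1$ for the corner functions. Since $M\ge10$, the difference quotients $\partial^h_l\sigma$ on far cells satisfy
$$
|\partial_l^h\sigma_j-\partial_{y_l}F(x_s,x_j)|\le\tfrac14|\nabla_yF(x_s,x_j)|,\qquad l=1,2. \tag{12}
$$

Cover the region $|y-x_s|\ge2r_*$ by at most $C$ small squares. Choose them so that on each, one partial derivative of $F$ has a fixed sign and modulus at least $\frac12|\nabla_yF|$. By (12), $\sigma$ is monotone in that direction, with increments of modulus at least $ch$. So $Z$ is the union of a set with at most $C(1+t/h)$ cells per horizontal line and a set with at most as many per vertical line.

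The one-dimensional embedding $W^{1,1}\subset L^\infty$ gives
$$
\sum_{\text{lines }\Lambda}\ \max_{j\in\Lambda}(P_h|f|)_j\le Ch^{-1}\|f\|_{W^{1,1}} . \tag{13}
$$
Together, these facts prove (11). ∎

**Lemma 4.6.** *Under Assumption 4.4, there is a square $X$ around the origin, of diameter at most $r_*/2$, with the following property. Let $p,p'$ be as in Lemma 4.5 for $x_s,x_{s'}\in X$, and suppose that $\|\mu-\mu'\|_1\le C\delta$. Put $\sigma=\rho$ in the first sweep and $\sigma_j=\min_{B_j}\phi_j$ in later sweeps. If $\delta\ge Kh$ for a large constant $K$, then $\sigma_j\sigma_j'<0$ for at least $cN\delta$ cells.*

*Proof.* Let $F=F_0$ in the first sweep and $F=F_1$ later. By Lemma 4.3(2), there are arbitrarily small rectangles $Y_1,Y_2$ around $y^1,y^2$ such that $F(0,\cdot)$ is negative on one side and positive on the opposite side. These signs persist for $x\in X$ if $X$ is small.

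By Lemma 4.3(3), we can choose the rectangles and $X$ so small that, for every pair $s,s'$, the function $g_s-g_{s'}$ has one sign and modulus in $[c_0\delta,C_0\delta]$ on one of the two rectangles. Call it $Y$. These choices do not depend on $k$. We then shrink $X$ to diameter at most $r_*/2$.

On $Y$ we have $\sigma=F(x_s,\cdot)+o(1)$. By Lemma 4.2,
$$
p-p'=g_s-g_{s'}+o(1)\delta+E,\qquad E=\eta S(\mu-\mu'),\qquad\|E\|_{W^{1,1}}\le C\eta\delta .
$$
By (13), $P_h|E|\le C\eta\delta$ throughout at least half of the $c_0/h$ lines that join the two distinguished sides of $Y$. Using $u_0=1+o(1)$ and (10), we obtain on these lines within $Y$
$$
\sigma-\sigma'=P_h(g_s-g_{s'})+o(1)\delta .
$$
Lemma 3.4 completes the proof. ∎

### 4.3 The first Helmholtz sweep

All feasible states of the first sweep are interior, because $|v_j|\le C\eta$. By Lemma 3.1(3), Lemma 4.5 applies to optimal multipliers.

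It suffices to treat $\gamma=1$. Multiplying $u,z,u_0$ by $\gamma$ preserves (2), and the above statements about $\rho$ and $\theta$ use only $|u_0|=1$ and $|\nabla u_0|=k$.

Within one cell, write $t=Mw_j$, $v_j=v_R+\mathrm iv_I$ and $z_j=z_R+\mathrm iz_I$. Five of the slacks in (3) are
$$
r_1=z_I+M-t-v_I,\qquad r_2=z_I+M+t+v_I,\qquad r_3=z_R+M-t-v_R,
$$
$$
r_4=M+t-v_R-z_R,\qquad r_5=M-t+v_R-z_R .
$$
We need three triples of them. The table lists the points they determine and the multipliers that follow from (5).

| Type | Triple | $(t,z_R,z_I)$ | Multipliers | $\mu$ |
|---|---|---|---|---|
| I | $r_1,r_2,r_3$ | $(-v_I,\,-M+v_R-v_I,\,-M)$ | $\frac{\rho+\iota+\alpha}2,\ -\frac\theta2,\ -\rho$ | $\rho+\mathrm i(\rho+\alpha)$ |
| II | $r_1,r_2,r_4$ | $(-v_I,\,M-v_R-v_I,\,-M)$ | $\frac{\rho+\iota+\alpha}2,\ -\frac\theta2,\ \rho$ | $-\rho+\mathrm i(\rho+\alpha)$ |
| III | $r_1,r_4,r_5$ | $(v_R,\,M,\,-M+v_R+v_I)$ | $\iota,\ \frac{\rho+\iota-\alpha}2,\ \frac\theta2$ | $\alpha-\iota+\mathrm i\iota$ |

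Every triple is invertible in $(w_j,z_j)$, and the map $(w,z)\mapsto v$ has norm at most $C\eta$ in $L^1$ and $L^\infty$. Any choice of one type per cell is therefore a basis, and its inverse is bounded in both norms. Call such a basis *regular for $s$* if it has type I on the negative disc of $F_0(x_s,\cdot)$ and type II or III on the positive disc.

**Lemma 4.7.** *Under Assumption 4.4, every regular basis is feasible, no further inequality is active at its vertex, and*
$$
\Re v_j-|\Im v_j|\ge c\eta\qquad\text{for all }j. \tag{14}
$$
*Every optimal point for $s$ has $\|w\|_\infty\le C\eta$, and every optimal basis for $s$ is regular for $s$.*

*Proof.* The vertex of a regular basis has $w=O(\eta)$, $\Im z=-M+O(\eta)$ and $|\Re z|\le M+O(\eta)$. On the two discs, $\Re z=\pm M+O(\eta)$ with opposite signs. Lemma 4.2 gives $\frac{4k}\eta v_j=\mathrm i\int_Dz+o(1)$. Hence
$$
\tfrac{4k}\eta\Re v_j=M|D|+o(1),\qquad\tfrac{4k}\eta|\Im v_j|\le M(|D|-2\pi c_0^2)+o(1),
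$$
which proves (14). By the table, each nonbasic slack in (3) equals $2(v_R\pm v_I)$ or $2M+O(\eta)$, so it is positive.

Now take any optimal point. Since $\iota>0$, the cell problem gives $z_I=-M+|t+v_I|$. It puts $z_R$ at its upper bound in (3) if $\rho>0$, and at its lower bound if $\rho<0$. Thus $t$ maximizes
$$
\alpha t-\iota|t+v_I|-|\rho|\,|t-v_R\operatorname{sgn}\rho|\qquad\text{on }[-M,M].
$$
As $|\alpha|<\iota+|\rho|$, we get $|t|\le|v_j|\le C\eta$. The preceding estimates apply, and (14) holds for this point too.

Choose type I if $\rho\le0$, type III if $\theta\ge0$, and type II otherwise. By (14) and Lemma 4.5(2), the tabulated point is feasible for the cell problem, its multipliers are nonnegative, and at most one of them vanishes. The solutions of the cell problem therefore form this point, the segment from I to II, or the segment from II to III. At most three inequalities are active there, and three only at a tabulated point. A basis has $3N$ inequalities, so an optimal basis has one of the three types in each cell. The signs of $\rho$ on the discs make it regular. ∎

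For optimal bases, the last column of the table reads
$$
\mu=-|\rho|+\mathrm i(\rho+\alpha)+(1-\mathrm i)\max\{\theta,0\}.
$$
So $|\mu-\mu'|\le CP_h|p-p'|$. Subtracting the adjoint equations and using (9) gives, for $\delta\le r_*/2$,
$$
\|\mu-\mu'\|_{3/2}\le C\delta,\qquad|p-p'|\le C\delta\ \text{ on far cells}. \tag{15}
$$

**Theorem 4.8.** *Under Assumption 4.4, there is $\varepsilon_0>0$ such that for $0\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-sweep with the initial bounds has at least $cN\min\{N^{1/2},\varepsilon^{-1/2}\}$ pivots.*

*Proof.* Let $(w,z)$ belong to an optimal basis $\mathcal B$ for $s$, and $(\tilde w,\tilde z)$ to an $\varepsilon$-optimal basis. By (4),
$$
h^2\sum_{r\in\mathcal B}\lambda_r\,r(\tilde w,\tilde z)\le C\varepsilon .
$$
By the table and (11), all but $CN(h+\sqrt\varepsilon)$ of these multipliers exceed $h+\sqrt\varepsilon$. All slacks are bounded, so $h^2\sum_{r\in\mathcal B}r(\tilde w,\tilde z)\le C(h+\sqrt\varepsilon)$. The bound on the inverse of the basis gives
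$$
\|\tilde w-w\|_1+\|\tilde z-z\|_1\le C(h+\sqrt\varepsilon). \tag{16}
$$
Interpolation yields $\|\tilde v-v\|_\infty\le C\eta(h+\sqrt\varepsilon)^{2/3}$. By (14), no $\tilde v_j$ lies on a diagonal if $\varepsilon_0$ is small. By Lemma 3.1(2), the $\varepsilon$-optimal basis has exactly three inequalities in each cell.

Take $x_s,x_{s'}\in X$ with $\delta\ge K(h+\sqrt\varepsilon)$. Lemma 4.6 and (15) give $cN\delta$ cells with $\rho_j\rho'_j<0$. In these cells, $|z_j-z_j'|\ge2M-C\eta$. If $K$ is large, (16) shows that $|\tilde z_j-\tilde z'_j|\ge M$ in at least half of them. If the two $\varepsilon$-optimal bases agreed in such a cell, Lemma 3.1(2) would give $|\tilde z_j-\tilde z_j'|\le C\eta$. Thus Assumption 3.2 holds, and Lemma 3.3 applies. ∎

### 4.4 Later Helmholtz sweeps

After the first sweep, the boxes are only as large as the states. We first show that the state bounds nevertheless stay inactive in the LPs for the real parts.

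**Lemma 4.9.** *Under Assumption 4.4, consider a sequence of exact sweeps. In each of them, all boxes have sides of length at least $c\eta$. Every maximizer of $\pm\Re v_s$ has $v_j\in\operatorname{int}B_j$ for all $j$.*

*Proof.* The claims are clear in the first sweep. For each admissible $w$, the equation $v=\eta P_hS(wv+wu_0)$ has a solution of size $O(\eta)$, by contraction. By induction, the point $(w,wv)$ is feasible in every sweep.

**Side lengths and imaginary parts.** From the second sweep on, $z=O(\eta)$ at all feasible points. Lemma 4.2 gives
$$
\Re v_j=\eta\Big(\int_DF_1(x_j,\cdot)w+o(1)\Big),\qquad\Im v_j=\frac\eta{4k}\Big(\int_Dw+o(1)\Big). \tag{17}
$$
Since every admissible $w$ occurs, both sides of $B_j$ have length at least $c\eta$. Moreover, a maximizer of $\pm\Re v_s$ satisfies
$$
\pm\int_DF_1(x_s,\cdot)w\ge\int_D|F_1(x_s,\cdot)|-o(1).
$$
By (D), this forces $|\int_Dw|\le|D|-2\pi c_0^2+o(1)$. Comparison with $w\equiv\pm1$ in (17) shows that every $\Im v_j$ is strictly between its bounds.

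**Real parts.** Let $B_j^\nu$ be the boxes of sweep $\nu$. We show by induction that no feasible point of sweep $\nu$ has some $v_j$ on a vertical side of $B^\nu_j$. This is true for $\nu=1$. If it holds for $\nu$, then the lemma holds for sweep $\nu$, and $B_j^{\nu+1}$ avoids the vertical sides of $B_j^\nu$.

Suppose that a feasible point of sweep $\nu+1$ has $v_s$ on a vertical side of $B_s^{\nu+1}$. Then it maximizes $\gamma\Re v_s$ in sweep $\nu$, for $\gamma=1$ or $\gamma=-1$. Lemma 4.5 applies to $\gamma p$, where $p$ is an optimal adjoint of that LP.

We claim that some cell has $|w_j|<1$ and $\rho_j\ne0$. For $\nu=1$, take $j=s$ and use Lemma 4.7. For $\nu\ge2$, put $\sigma_j=\min_{B^\nu_j}\gamma\phi_j$. As $|\iota_j|\ge1$, the function $\phi_j$ varies by at least $c\eta$ over $B^\nu_j$. Furthermore, $\sigma\le-c_0/2$ on the negative disc of $F_1$, and $\sigma\ge1$ near $x_s$. Its increments on far cells are $O(h)$. For small $h$, there is thus a cell such that $-c\eta<\sigma<0$ on it and on all its neighbors. Lemma 3.1(4) gives $|w|<1$ on these cells. By (12), $\rho$ does not vanish on all of them. This proves the claim.

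In such a cell, an inequality of a vertical side has a positive multiplier. So one of the points $(v_j\pm z_j)/(1\pm w_j)$ lies on a vertical side of $B_j^\nu$. Feasibility in sweep $\nu+1$ puts both points into $B_j^{\nu+1}$, a contradiction. ∎

**Theorem 4.10.** *Under Assumption 4.4, every sweep in a sequence of exact sweeps has at least $cN^{3/2}$ pivots. Neither $c$ nor the required mesh size depends on the index of the sweep.*

*Proof.* The first sweep is covered by Theorem 4.8. In a later sweep, let $\mathcal B,\mathcal B'$ be optimal for maximizing $\Re v_s$ and $\Re v_{s'}$, where $x_s,x_{s'}\in X$ and $\delta\ge Kh$. By Lemma 4.9, we may use Lemmas 3.1 and 4.5.

Call a cell *good* if both bases contain exactly three of its inequalities, and the same three. Let $N_b$ be the number of the remaining, *bad*, cells.

**Counting bad cells.** Suppose that $\mathcal B$ has at most two inequalities in cell $j$ and that $\rho_j\ne0$. Since also $\iota_j\ne0$, they belong to one vertical and one horizontal side. Let $b$ be the corner where these sides meet. Both inequalities depend on $(w_j,z_j)$ only through $z_j-bw_j$, so (5) gives $\phi_j(b)=0$.

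Every cell with at most two basic inequalities is therefore a zero of a switching function. By (11), there are at most $C/h$ such cells. A basis has $3N$ elements, so at most $C/h$ cells have more than three. The same holds for $\mathcal B'$, and hence
$$
N_b\le2\operatorname{dist}(\mathcal B,\mathcal B')+C/h . \tag{18}
$$

**Comparing the multipliers.** On cells that are not far from $x_s$, Lemmas 4.5(3) and 3.1(4) give $w_j=w'_j=1$. So $\mu_j-\mu_j'=p_j-p_j'$. The same holds up to sign on good cells with $|w_j|=1$. On bad far cells, $|\mu_j-\mu_j'|\le|p_j|+|p_j'|\le C$.

On a good cell with $|w_j|<1$, the expression (5) vanishes along the affine map of Lemma 3.1(2), for both bases. Differentiating this identity and using (10) and Lemma 4.9 gives
$$
|\mu_j-\mu_j'|\le C|p_j-p_j'|+C\eta^{-1}|a_j-a_j'|\le C\eta^{-1}(P_h|p-p'|)_j .
$$
In these cells, $\phi_j$ has a zero in $B_j$ by Lemma 3.1(4). They are thus contained in a set $\{j:|\phi_j(b_j)|\le C\eta\}$, to which (11) applies.

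Write $p-p'=S(\chi_s-\chi_{s'})+E$ with $E=\eta S(\mu-\mu')$. The first term is $O(\delta)$ in $L^1$, and also pointwise on far cells. For $h\le\eta$, summation over all cells gives
$$
\|\mu-\mu'\|_1\le C\big(\delta+\|E\|_{W^{1,1}}+h^2N_b\big).
$$
Since $\|E\|_{W^{1,1}}\le C\eta\|\mu-\mu'\|_1$, we conclude that $\|\mu-\mu'\|_1\le C(\delta+h^2N_b)$.

**Separation.** If $N_b\le N\delta$, Lemma 4.6 now gives $cN\delta$ cells in which $\min_{B_j}\phi_j$ and $\min_{B_j}\phi_j'$ have opposite signs. By Lemma 3.1(4), exactly one of $w_j,w_j'$ equals $1$ in such a cell. By Lemma 3.1(2), the cell is bad. Hence $N_b\ge cN\delta$ in every case. For large $K$, (18) implies (7), and Lemma 3.3 finishes the proof. ∎

**Remark 4.11.** By (7), a positive fraction of all pairs of cells have optimal bases at distance $\Omega(N)$. Starting all LPs from one common basis therefore costs $\Omega(N^2)$ pivots. So does a uniformly random cell order, in expectation.

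## 5 Optimality of the snake traversal in the first sweep

Dantzig's rule releases the basic inequality with the most negative multiplier. We treat the four values of $\gamma$ separately and start each from an optimal basis for the first cell.

**Theorem 5.1.** *Let Assumption 4.4 hold, and consider the first sweep.*

1. *From an optimal basis for a cell, the primal simplex method with Dantzig's rule reaches an optimal basis for an adjacent cell within $CN^{1/2}$ pivots. The snake thus gives an exact sweep with at most $CN^{3/2}$ pivots.*
2. *For $0\le\varepsilon\le\varepsilon_0$, a snake that skips lines gives an $\varepsilon$-sweep with at most $CN\min\{N^{1/2},\varepsilon^{-1/2}\}$ pivots.*

*Proof.* Let $p$ be the adjoint of an optimal basis for $s$. Let $p^l$ be the adjoint for the adjacent cell $s'$ after $l$ pivots. For a fixed basis, the table makes $\mu$ a real-linear function of the adjoint. The argument for (15) therefore gives $|p^0-p|\le C_1h$ on far cells. With $\rho,\theta$ computed from $p$, put
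$$
Z=\{j:\min\{|\rho_j|,|\theta_j|\}\le5C_1h\}.
$$
By (11), $\#Z\le C/h$.

**One pivot.** Suppose that $|p^l-p|\le2C_1h$ on far cells. Suppose also that all pivots so far have exchanged I and II in cells with $|\rho_j|\le5C_1h$, or II and III in cells with $|\theta_j|\le5C_1h$. The current basis is then regular for $s$.

By the table and Lemma 4.5, negative multipliers occur only in $Z$, and at most one per cell. Each belongs to the inequality that leaves in one of these exchanges. Let $-m_l$ be the most negative one, so that $m_0\le Ch$. The exchange produces another regular basis. By Lemma 4.7, both vertices are feasible and nondegenerate, so the simplex method performs exactly this exchange.

For a fixed adjoint, the exchange alters $\mu$ in a single cell, by at most $3m_l$. This change has $L^{3/2}$ norm at most $3h^{4/3}m_l$. Subtracting the adjoint equations gives
$$
\|p^{l+1}-p^l\|_\infty\le Ch^{4/3}m_l .
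$$
Up to an error of this size, the entering inequality has multiplier $m_l$, and the multipliers in other cells are unchanged. The other two multipliers in the pivot cell are at least $1$. Hence $m_{l+1}\le(1+Ch^{4/3})m_l$.

**No cell is used twice.** During at most $\#Z$ pivots starting at step $l$, the adjoint thus changes by at most $Ch^{1/3}m_l$ in total. For $l=0$ and small $h$, this maintains the hypothesis on the adjoint. For every $l$, it shows that the multipliers of the cell used at step $l$ stay positive. So each cell of $Z$ is used at most once, and the method stops within $\#Z$ pivots. This proves 1.

**Approximate sweeps.** Let $\mathcal B,\mathcal B'$ be optimal for cells at a small distance $\delta\ge h$. By (15) and (11), they differ in at most $CN\delta$ cells. In each, $\mathcal B'\setminus\mathcal B$ contains one inequality, whose multiplier is at most $C\delta$.

Evaluate (4) for $s'$ at the vertex of $\mathcal B$. The objective error is at most $C\eta\delta^2$, while the optimal value is at least $c\eta$ by (14). Hence $\mathcal B$ is $C\delta^2$-optimal for $s'$.

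It therefore suffices to follow a snake through every $L$-th horizontal line, with $L=1+\lfloor c\sqrt\varepsilon/h\rfloor$. This path has at most $CN/L$ steps between adjacent cells, and 1 applies to each. ∎

**Remark 5.2.** For this sweep, the proof quantifies the heuristic of [9]. The solution for an adjacent cell has relative error only $O(h^2)$. Removing that error nevertheless takes $\Theta(h^{-1})$ pivots per LP on average.

## 6 Large wave numbers

If infeasible bases are allowed, any two bases are joined by at most $3N$ pivots. So $N^2$ is the largest order that a lower bound in our model can have. It is attained when the number of cells per wavelength stays bounded. In this section, constants depend only on $D$.

**Theorem 6.1.** *For every concentric square $D\Subset\Omega$, there are $\kappa,k_*,c>0$ with the following property. Consider (H) with uniform bounds, $M\ge10$, and*
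$$
k\ge k_*,\qquad kh\le\kappa,\qquad0<\tilde q\le\kappa k^{-3/2}.
$$
*Then every exact sweep with these bounds has at least $ck^2N$ pivots. For $kh=\kappa$, this is $\Omega(N^2)$.*

*Proof.* **Resolvent estimates.** For a convex domain and $k\ge1$, Melenk [8, Proposition 8.1.4] proves
$$
k\|Sg\|_{L^2(\Omega)}+\|\nabla Sg\|_{L^2(\Omega)}\le C\|g\|_{L^2(\Omega)} .
$$
Let $U$ be the product of $Sg$ with a fixed cutoff that is compactly supported in $\Omega$ and equals $1$ on $D$. Then $k\|U\|_{L^2(\mathbb R^2)}+\|(\Delta+k^2)U\|_{L^2(\mathbb R^2)}\le C\|g\|_2$.

The Stein–Tomas theorem [11, Chapter IX] states that $f\mapsto\int_{\mathbb S^1}e^{\mathrm ix\cdot\omega}f(\omega)\,d\omega$ is bounded from $L^2(\mathbb S^1)$ to $L^6(\mathbb R^2)$. It is trivially bounded into $L^\infty$. Fourier inversion in polar coordinates and the Cauchy–Schwarz inequality give, for $m\in\{6,\infty\}$,
$$
\|Sg\|_m\le C\|g\|_2\Big(\int_0^\infty\frac{r^{1-4/m}\,dr}{(k+|r^2-k^2|)^2}\Big)^{1/2}\le Ck^{-1/2-2/m}\|g\|_2 . \tag{19}
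$$
All feasible points thus have $|v_j|\le C\kappa M<M$, and Lemma 3.1 applies. By duality, $\|S\chi_s\|_2\le Ck^{-1/2}$. Since $|\mu|\le|P_hp|$, every optimal adjoint for $\gamma=1$ satisfies
$$
\|p\|_2\le Ck^{-1/2},\qquad\|p-S\chi_s\|_2\le C\kappa k^{-1/2}. \tag{20}
$$

**Size of the adjoint.** Let $x_s\in\frac13D$. Let $\psi$ be the product of the Bessel function $J_0(k|\cdot-x_s|)$ with a fixed cutoff that is compactly supported in $D$ and equals $1$ on $\frac23D$. The real function $f=-\Delta\psi-k^2\psi$ satisfies
$$
Sf=\psi,\qquad|f|\le Ck^{1/2},\qquad|\nabla f|\le Ck^{3/2}.
$$
Hence $\int fS\chi_s=(P_h\psi)_s\ge\frac12$ and $|f-P_hf|\le C\kappa k^{1/2}$. With $\rho=\Re P_hp$, (20) gives $\int f\rho\ge\frac12-C\kappa$. Therefore $\|\rho\|_1\ge ck^{-1/2}$, with $c$ independent of small $\kappa$.

**Each optimal basis encodes a focusing source.** For any basis, let $-\zeta_j(\mathcal B)$ be the sign of the sum of the coefficients of $\Re z_j$ in its inequalities of cell $j$, as written in (2).

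Let $\mathcal B$ be optimal for $s$. If $|w_j|<1$, Lemma 3.1(1) gives $\zeta_j\rho_j=|\rho_j|$. If $|w_j|=1$, Lemma 3.1(4) gives
$$
M|p_j|\le|a_j|\le|p_j|+kh(P_h|p|)_j,
$$
so $|\rho_j|\le\kappa(P_h|p|)_j$. Together with (20), this shows for small $\kappa$ that
$$
\Re(P_hS\zeta(\mathcal B))_s=\Re\int\zeta(\mathcal B)\,S\chi_s\ge\|\rho\|_1-C\kappa k^{-1/2}\ge2c_1k^{-1/2}.
$$

**One source has few foci.** Cut the pivot sequences into blocks of $\lfloor c_2N\rfloor$ consecutive bases, leaving at most four shorter blocks. If $\mathcal B^0$ starts the block of $\mathcal B$, then $\|\zeta(\mathcal B)-\zeta(\mathcal B^0)\|_2^2\le8c_2$. For small $c_2$, (19) with $m=\infty$ gives
$$
|(P_hS\zeta(\mathcal B^0))_s|\ge c_1k^{-1/2}
$$
for every $x_s\in\frac13D$ whose LP is solved in this block. If there are $J$ such cells, (19) with $m=6$ gives $Jh^2k^{-3}\le Ck^{-5}$, that is, $J\le C(kh)^{-2}$.

The sweep must treat at least $cN$ cells in $\frac13D$. It therefore has at least $ck^2$ blocks, which proves the claim for large $k_*$. ∎

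## 7 Conclusion

For the Helmholtz instances of Assumption 4.4, no cell order and no pivot rule improves the first sweep by more than a constant factor over the snake with Dantzig's rule. The lower bound $\Omega(N^{3/2})$ persists in all later exact sweeps. Accepting a fixed small relative error makes the pivot count of the first sweep linear in $N$.

The Poisson example shows that very cheap warm starts at the root node need not survive a single branching step. We have not proved matching upper bounds for that example or for the later Helmholtz sweeps. The cost of sweeps that update the bounds after every LP also remains open.

## References

1. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4 (1989), 467–489.
2. Y. Disser, G. Loho, M. Maat and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684.
3. A. M. Gleixner, T. Berthold, B. Müller and S. Weltge. Three enhancements for optimization-based bound tightening. *J. Global Optim.* 67 (2017), 731–757.
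4. B. Kaltenbacher and P. Manns. Locally-averaged McCormick relaxations for discretization-regularized inverse problems. arXiv:2601.01995.
5. V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972, 159–175.
6. S. Leyffer and P. Manns. McCormick envelopes in mixed-integer PDE-constrained optimization. arXiv:2406.07891.
7. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10 (1976), 147–175.
8. J. M. Melenk. *On Generalized Finite Element Methods*. PhD thesis, University of Maryland, 1995.
9. M. Pokotylo and P. Manns. McCormick relaxations for PDE-constrained optimization on multi-dimensional domains. arXiv:2609.08614.
10. C. D. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.* 77 (1988), 123–138.
11. E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
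12. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36 (2011), 593–603.
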